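# How much uplift can predictive models miss? A sharp square law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive models are often used to target a treatment, and the known justifications for this practice assume some link between risk and treatment effect. We ask what such models guarantee without that assumption. For a binary outcome, let $g$ be the largest gain over random targeting that the true uplift can deliver. We prove that one of the two predictive models, trained on the control group or on the treated group, always gains at least $2g^2$. If the features carry $I$ nats about the outcome and each score rests on $n$ observations, the guarantee improves to order $g^2/\sqrt{I+1/n}$, which is optimal. For populations with zero average effect, we determine the best constant for every $n$ and $I$. On these populations, for small $g$, the guarantee of the uplift approach is larger by a factor of order $\sqrt{1+nI}$, and this factor tends to one when $nI\to0$.

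**Keywords:** Uplift modeling, Predictive modeling, Mutual information, Sharp inequalities

## 1 Introduction

A retention campaign can rank customers by their risk of churning, or by the reduction in that risk caused by an offer. The second ranking, by uplift, is optimal when it is known. The first is easier to estimate, and each has won empirical comparisons (Ascarza, 2018; Fernández-Loría and Provost, 2022).

Verhelst et al. (2023) compare the two approaches through the expected profit of a campaign. They emulate the scores by binomial counts and vary the mutual information between features and outcome. In their simulations, prediction is most competitive when this information is low. The finding comes from Gaussian and Dirichlet populations, so it could be a property of those families.

We ask the following question: *if uplift is valuable, how much of its value must predictive models capture, for a given mutual information and an arbitrary population?*

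One might expect the answer to be "none". The untreated and treated risks can be almost equal for every individual, and their small difference can be unrelated to their common level. Nevertheless, the two predictive models cannot both fail. The sample size and the mutual information determine exactly how close they can come to failing.

The contributions are as follows:

- A lower bound on the gain of the better predictive model, valid for every population and sample size (Section 3.1).
- The best constant in this bound when the average effect is zero, with a closed form for noiseless scores (Section 3.2).
- Versions for the control model alone and for a prescribed treatment rate (Sections 3.3 and 3.4).
- A comparison with the uplift approach at equal data budget, governed by the product $nI$ (Section 4).

Section 2 fixes the setting. Section 5 discusses limitations, Section 6 reviews related work, and Section 7 concludes. The longer proofs are in Appendices A to C.

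## 2 Background

### 2.1 Notation

We follow Verhelst et al. (2023). The outcome $y=1$ is undesirable, $y_0$ and $y_1$ are the potential outcomes, and $x$ is the random feature vector. A *population* is an arbitrary law for $(S_0(x),S_1(x))$ on $[0,1]^2$.

| Notation | Definition |
|---|---|
| $S_t(x)$, $S_t$ | $P(y_t=1\mid x)$ and its mean |
| $U(x)$, $U$ | The uplift $S_0(x)-S_1(x)$ and its mean |
| $\mathrm{kl}(s,m)$ | $s\log\frac sm+(1-s)\log\frac{1-s}{1-m}$ |
| $I_t$ | The mutual information $I(x;y_t)=\mathbb E\,\mathrm{kl}(S_t(x),S_t)$ |
| $\rho$ | The treatment rate |

A population *has information at most $I$* if $(I_0+I_1)/2\le I$. For a law $\mu$ on $[0,1]$ with mean $m$, put $\mathcal I(\mu)=\int\mathrm{kl}(s,m)\,d\mu$. We use the standard facts

$$\mathrm{kl}(s,m)\ge2(s-m)^2,\qquad \mathrm{kl}(s,\tfrac12)\le4(s-\tfrac12)^2,\qquad \mathcal I(\mu)=\min_c\int\mathrm{kl}(s,c)\,d\mu. \tag{1}$$

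### 2.2 Gain over random targeting

Unless stated otherwise, we make the unitary value assumption, under which treating $x$ yields profit $U(x)$.

**Definition 1.** Suppose a rule treats $x$ with probability $q(x)$, taken over the training data and any randomization. Its rate is $\rho=\mathbb E q(x)$ and its *gain* is $\mathbb E[(U(x)-U)q(x)]$. The *peak gain* of a score is the largest gain obtained by thresholding it, with ties broken at random.

The gain equals $\overline\Pi(\rho)-\rho U$, where $\overline\Pi$ is the expected causal profit of Verhelst et al. The peak gain is therefore the greatest height of the profit curve above the line of random targeting. A rule that is nondecreasing in the score is a mixture of threshold rules, so its gain is at most the peak gain.

Write $G^*(\rho)$ for the gain at rate $\rho$ of the *oracle*, which ranks by $U(x)$. Its peak gain is

$$g=\tfrac12\,\mathbb E|U(x)-U|.$$

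### 2.3 Uplift and predictive approaches

We use the binomial scores of Verhelst et al. (2023, Section 4.3), in an infinite population with $n$ observed outcomes per individual.

- The *control model* ranks by $K_0\sim\mathrm{Bin}(n,S_0(x))$ and has peak gain $g_0$. This is their predictive approach.
- The *treated model* ranks by $-K_1$, where $K_1\sim\mathrm{Bin}(n,S_1(x))$, and has peak gain $g_1$.
- For even $n$, the *uplift approach* ranks by the difference of independent counts $\mathrm{Bin}(n/2,S_0(x))-\mathrm{Bin}(n/2,S_1(x))$ and has peak gain $g_u$.

We set $g_p=\max(g_0,g_1)$. The value $n=\infty$ denotes the noiseless scores $S_0(x)$ and $-S_1(x)$.

More generally, a *local rule* splits the $n$ observations between the two arms and treats with a probability that is any function of the two counts. The split and the function may depend on the population, so Bayes rules are included. A *one-arm rule* uses a single arm, but need not be monotone in its score.

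## 3 A guarantee for the predictive approach

### 3.1 The square law

**Theorem 1.** *For every population with information at most $I$, and every $n\in\{1,2,\dots,\infty\}$,*

$$2g^2\le g_p\,\min\left\{1,\ \pi\sqrt{2I+\frac{(1+|U|)^2}{n}}\right\}.$$

The bound $2g^2\le g_p$ has a short proof. Treating with probability $K_0/n$ gives $q=S_0(x)$, and treating with probability $1-K_1/n$ gives $q=1-S_1(x)$. Adding the two gains,

$$g_0+g_1\ge\operatorname{Var}U(x)\ge(\mathbb E|U(x)-U|)^2=4g^2. \tag{2}$$

**Example 1.** Give equal probability to the $2k$ pairs $(\frac jk,\frac{j-1}k)$ and $(\frac{j-1}k,\frac jk)$, for $j=1,\dots,k$. Then $g=1/(2k)$. The gain of any rule $q(S_0(x))$ telescopes to $(q(1)-q(0))/(2k^2)\le2g^2$, and the treated arm is symmetric. So $g_p=2g^2$ for every $n$, and no recalibration of either score improves on it.

The dependence on $I$ and $n$ comes from replacing the linear rules in (2) by steeper ones. For $1\le k\le n$, let

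$$b_k(s)=\frac{d}{ds}P(\mathrm{Bin}(n,s)\ge k)=n\binom{n-1}{k-1}s^{k-1}(1-s)^{n-k}.$$

Let $\mathcal F_n$ be the convex hull of $b_1,\dots,b_n$, and let $\mathcal F_\infty$ be the set of continuous probability densities on $[0,1]$. Each $\mathcal F_n$ contains the constant $1$ and lies in $\mathcal F_\infty$.

**Definition 2.** The *width* of a law $\mu$ on $[0,1]$, and the largest width compatible with information $I$, are

$$W_n(\mu)=\inf_{f\in\mathcal F_n}\int\frac{d\mu}{f},\qquad W(n,I)=\sup_{\mathcal I(\mu)\le I}W_n(\mu).$$

**Lemma 1.** *Suppose $U=0$. Let $Z=(1-V)S_0(x)+VS_1(x)$, with $V$ uniform on $[0,1]$ and independent of $x$. Let $w(x)\ge0$ be bounded with positive mean, and let $\mu_w$ be the law of $Z$ after reweighting by $w/\mathbb Ew$. Then*

$$\Big(\mathbb E\big[|U(x)|\sqrt{w(x)}\big]\Big)^2\le2g_p\,\mathbb E[w]\,W_n(\mu_w).$$

*Proof.* Take $f\in\mathcal F_n$ and $F(s)=\int_0^sf$. Then $F(S_0(x))$ is the treatment probability of a mixture of threshold rules for the control model. Likewise, $1-F(S_1(x))$ is one for the treated model. Adding their gains,

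$$2g_p\ge\mathbb E\big[U(x)\big(F(S_0(x))-F(S_1(x))\big)\big]=\mathbb E[U(x)^2f(Z)]. \tag{3}$$

By Cauchy–Schwarz, the left side of the lemma is at most $\mathbb E[U(x)^2f(Z)]\,\mathbb E[w/f(Z)]$ whenever the second factor is finite. Take the infimum over $f$. ∎

**Lemma 2.** *If $\mu$ has mean $m$ and variance $\sigma^2$, then*

$$W_n(\mu)\le2\pi\sqrt{\sigma^2+\frac{(n-1)m(1-m)+1/12}{n^2}}\le2\pi\sqrt{\sigma^2+\frac1{4n}},$$

*where both bounds read $2\pi\sigma$ for $n=\infty$.*

*Proof.* Draw $s\sim\mu$ and then $J\sim\mathrm{Bin}(n-1,s)$. Put $p_j=P(J=j)$ and $a_j=n\sqrt{p_j}/\sum_i\sqrt{p_i}$. The function $f(s)=\mathbb E[a_J\mid s]=\sum_j(a_j/n)\,b_{j+1}(s)$ belongs to $\mathcal F_n$. By Jensen's inequality,

$$W_n(\mu)\le\mathbb E[1/a_J]=\frac1n\Big(\sum_j\sqrt{p_j}\Big)^2.$$

A density $p$ on $\mathbb R$ with mean $c$ and variance $v$ satisfies Carlson's inequality

$$\Big(\int\sqrt p\Big)^2\le\int\big(v+(z-c)^2\big)p(z)\,dz\int\frac{dz}{v+(z-c)^2}=2\pi\sqrt v.$$

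Apply it to $J$ plus an independent uniform variable on $[0,1]$. This sum has $\int\sqrt p=\sum_j\sqrt{p_j}$ and variance at most $n^2\sigma^2+(n-1)m(1-m)+1/12$. The case $n=\infty$ follows from $W_\infty\le W_n$. ∎

The next lemma removes the restriction $U=0$ and also handles costs. For a constant cost-benefit matrix, the individual profit is $c_0S_0(x)-c_1S_1(x)$ plus a constant, where $c_t=\mathrm{CB}_{0t}-\mathrm{CB}_{1t}$. We assume $c_t>0$ and define gains with this profit in place of $U(x)$. Put

$$\ell=\max_t c_tS_t+\max_t c_t(1-S_t).$$

Under the unitary value assumption, $\ell=1+|U|$.

**Lemma 3 (alignment).** *Let $m=\max_tc_tS_t/\ell$ and $S_t'(x)=m+c_t(S_t(x)-S_t)/\ell$. This defines a population with $U'=0$ and $I_t'\le I_t$. Evaluated with unitary values, it satisfies $g=\ell g'$ and $g_t\ge\ell g_t'$.*

*Proof.* The increasing affine map $L_t(s)=m+c_t(s-S_t)/\ell$ sends $[0,1]$ into itself. Replacing each outcome $y$ in arm $t$ by an independent Bernoulli$(L_t(y))$ variable produces outcomes from the new population. Data processing gives $I_t'\le I_t$.

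The centered individual profit equals $\ell U'(x)$, so the gain of every rule is $\ell$ times its gain in the new population. The new count is stochastically increasing in the old count. A threshold rule for the new score is therefore nondecreasing in the old score. For $n=\infty$ the two scores give the same ranking. ∎

*Proof of Theorem 1.* Align the population, and let $\mu$ be the law of $Z$ for the aligned risks. By convexity and (1), its variance is at most

$$\frac{\operatorname{Var}S_0(x)+\operatorname{Var}S_1(x)}{2\ell^2}\le\frac I{2\ell^2}.$$

Lemma 1 with $w=1$ and Lemma 2 give $2g^2\le g_p\,\ell\,W_n(\mu)\le g_p\,\pi\sqrt{2I+\ell^2/n}$. Combine this with (2). ∎

### 3.2 The best constant

**Theorem 2.** *Let $I>0$ and $n\in\{1,2,\dots,\infty\}$. Every population with information at most $I$ satisfies*

$$g_p\ge\frac{2g^2}{\ell\,W(n,I)},$$

*for every constant cost-benefit matrix with $c_0,c_1>0$. With unitary values, the infimum of $g_p/g^2$ over such populations with $U=0$ and $g>0$ is exactly $2/W(n,I)$. It is approached by populations with $g\to0$.*

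*Proof of the inequality.* After alignment, $Z$ has mean $m$, and convexity of $\mathrm{kl}(\cdot,m)$ gives $\mathcal I(\mu)\le I$. Apply Lemma 1 with $w=1$ and Lemma 3. Sharpness is proved in Appendix B. ∎

To describe $W$, define for even $n$

$$\beta_n=n\binom n{n/2}2^{-n}\sim\sqrt{2n/\pi}.$$

**Theorem 3.**

*(a) For all $n$ and $I$,*

$$\max\big\{n^{-1/2},\min(1,\sqrt{3I})\big\}\le W(n,I)\le\min\big\{1,\pi\sqrt{2I+1/n}\big\}.$$

*Moreover, $W(n,I)=1$ when $I\ge\log2-\frac12$.*

*(b) For $I>0$,*

$$W(\infty,I)=\inf_{\lambda>0}\ (\lambda+I)\int_0^1\frac{ds}{\lambda+\mathrm{kl}(s,\frac12)},$$

*and $W(\infty,I)\sim\pi\sqrt{2I}$ as $I\to0$.*

*(c) For even $n$, $W(n,0)=1/\beta_n$. Along any sequence with $nI\to0$, we have $\beta_nW(n,I)\to1$. If $n\to\infty$, the condition $nI\to0$ is also necessary for this limit.*

The proof is in Appendix A. Part (b) shows that the constant $\pi$ in Theorem 1 cannot be lowered.

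### 3.3 The control model alone

The control model gains nothing when $S_0(x)$ is constant, so it needs a hypothesis. It suffices that treatment does not make risk more dispersed. This concerns only the two marginal laws, and leaves their dependence free.

**Result 1.** *If $\operatorname{Var}S_1(x)\le\operatorname{Var}S_0(x)$, then $g_0\ge2g^2$. Suppose further that $\mathbb E\chi(S_1(x)-S_1)\le\mathbb E\chi(S_0(x)-S_0)$ for all convex $\chi$. Then, with unitary values, the inequalities of Theorems 1 and 2 hold with $g_0$ in place of $g_p$ and $I=I_0$.*

*Proof.* For the first claim,

$$2g_0\ge2\operatorname{Cov}(U(x),S_0(x))=\operatorname{Var}U(x)+\operatorname{Var}S_0(x)-\operatorname{Var}S_1(x)\ge4g^2.$$

Alignment preserves the second hypothesis, so assume $U=0$. Define $Z$ as in Lemma 1, but give $V$ the density $2(1-v)$. For $f\in\mathcal F_n$, let $\Psi'=F$. Taylor's formula gives

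$$U(x)F(S_0(x))=\Psi(S_0(x))-\Psi(S_1(x))+\tfrac12U(x)^2\,\mathbb E[f(Z)\mid x].$$

Since $\Psi$ is convex, taking expectations yields $2g_0\ge\mathbb E[U(x)^2f(Z)]$, which replaces (3). For convex $\chi$ we also have

$$\mathbb E\chi(Z)\le\tfrac23\mathbb E\chi(S_0(x))+\tfrac13\mathbb E\chi(S_1(x))\le\mathbb E\chi(S_0(x)).$$

Thus the variance and information of $Z$ are at most those of $S_0(x)$, and the earlier proofs apply. ∎

In the Dirichlet model of Verhelst et al., $\operatorname{Var}S_t(x)=S_t(1-S_t)/(A+1)$, where $A$ is the concentration parameter. The variance hypothesis then says that $S_0$ is at least as close to $1/2$ as $S_1$. This agrees with the recommendation in their Section 5.

### 3.4 A prescribed treatment rate

Split the population at the best threshold of the better predictive model, and order individuals at random within each of the two groups. This single ranking obeys a square law at every rate.

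**Result 2.** *Let the information be at most $I>0$, let $0<\rho<1$, and put $r=\min(\rho,1-\rho)$. At rate $\rho$, this ranking gains at least*

$$\frac{G^*(\rho)^2}{2\ell\,W(n,I/r)}.$$

*With unitary values and $nI\ge r$, this is optimal up to a universal factor among all one-arm rules.*

*Proof.* The gain curve of the ranking is a tent of height $g_p$ over $[0,1]$, so its value at $\rho$ is at least $rg_p$.

Align the population and let $q$ be the oracle rule at rate $\rho$. Take $w=q$ if $\rho\le1/2$, and $w=1-q$ otherwise. Then $\mathbb Ew=r$ and $G^*(\rho)\le\ell\,\mathbb E[|U'(x)|\sqrt w]$. Since $\mu_w\le\mu/r$, (1) gives $\mathcal I(\mu_w)\le I/r$. Lemmas 1 and 3 now give $G^*(\rho)^2\le2\ell\,rg_p\,W(n,I/r)$. Optimality is proved in Appendix B. ∎

## 4 Uplift vs. predictive approach

### 4.1 Comparing the guarantees

**Theorem 4.** *Let $n$ be even.*

*(a) If $U=0$, then*

$$g_u\ge\frac{2g^2}{1/\beta_n+2g}.$$

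*For general $U$, the uplift approach applied to aligned outcomes has peak gain at least $2g^2/(\ell/\beta_n+2g)$.*

*(b) For each $g\in(0,\frac12]$, there is a population with $U=0$, oracle gain $g$ and information at most $4g^2$, on which every local rule gains at most $\min(g,2\beta_ng^2)$.*

*(c) For $I\le\frac14$ and $0<g\le\sqrt{I/6}$, there is a population with $U=0$, oracle gain $g$ and information at most $I$, on which every one-arm rule gains at most $2g^2/\sqrt I$, whatever its sample size.*

The proof is in Appendix C. For $U=0$ and in the range of part (c), Theorems 1 and 4 identify both worst cases up to universal factors:

$$\text{predictive: }\ \frac{g^2}{n^{-1/2}+\sqrt I},\qquad\qquad\text{uplift: }\ \frac{g^2}{n^{-1/2}+g}.$$

Both improve like $\sqrt n$ at first. The predictive guarantee saturates near $n=1/I$, while the uplift guarantee keeps improving until $n$ is near $1/g^2$.

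For small $g$ the comparison is exact. Define the *guarantee* of an approach as

$$\kappa=\lim_{\gamma\downarrow0}\ \inf\big\{\text{peak gain}/g^2:\ U=0,\ \text{information at most }I,\ 0<g\le\gamma\big\}.$$

**Result 3.** *For even $n$ and $0<I\le\log2$, the predictive and uplift guarantees are $\kappa_p=2/W(n,I)$ and $\kappa_u=2\beta_n$. No choice of local rules guarantees more than $\kappa_u$. The ratio $\kappa_u/\kappa_p$ is of order $\sqrt{1+nI}$, and*

$$\frac{\kappa_u}{\kappa_p}\to1\quad\text{if }nI\to0,\qquad\qquad\frac{\kappa_u}{\kappa_p}\sim2\sqrt{\pi nI}\quad\text{if }nI\to\infty\text{ and }I\to0.$$

*Proof.* The two values and the optimality of $\kappa_u$ follow from Theorem 2 and Theorem 4(a, b). The rest follows from Theorem 3, using $W(\infty,I)\le W(n,I)\le\pi\sqrt{2I+1/n}$ for the last limit. ∎

### 4.2 Comparing on the same population

Mutual information governs the two guarantees, but it does not bound the ratio $g_u/g_p$ on a given population. To see this, take the population of Theorem 4(c) with $I=1/4$ and small $g$, where the ratio is at least of order $\sqrt n$. Diluting it with individuals having $S_0(x)=S_1(x)=1/2$ multiplies the information and all peak gains by the same factor.

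A bound on every population does hold in terms of the range of the risks.

**Result 4.** *Suppose $U=0$ and both risks lie in an interval of length $\Delta$ on which $s(1-s)\ge v>0$. For finite $n$, let $g_p^+\ge g_p$ be the largest gain of a one-arm rule. Every local rule gains at most*

$$\Big(1+\pi\sqrt{(1+n\Delta^2)/v}\Big)\,g_p^+.$$

*Proof.* Let $\phi\in[0,1]$ be the rule, $K$ its count in the treated arm, and $q(s_0,s_1)=\mathbb E\phi$. Then

$$\left|\frac{\partial q}{\partial s_1}\right|=\frac{|\operatorname{Cov}(\phi,K)|}{s_1(1-s_1)}\le\frac12\sqrt{\frac nv}.$$

The treatment probability $q(S_0(x),S_0(x))$ can be realized with $n$ control outcomes. So the gain of $\phi$ is at most $g_p^++\frac12\sqrt{n/v}\,\mathbb EU(x)^2$. If $\mathbb EU(x)^2>0$, Lemma 1 with $w=U(x)^2$ and Lemma 2 with $\sigma\le\Delta/2$ give $\mathbb EU(x)^2\le2\pi g_p\sqrt{\Delta^2+1/n}$. ∎

## 5 Discussion and limitations

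Equation (3) explains why low information protects prediction. Both predictive profit curves can stay near the random line only if few individuals have their two risks on opposite sides of any one threshold. This requires the heterogeneity to be spread over a wide range of risks, and a wide range of risks carries information about the outcome.

The case $n=\infty$ also applies to trained models. Suppose two scores are jointly calibrated, meaning that $P(y_t=1\mid\hat S_0,\hat S_1)=\hat S_t$. Taking them as the features, Theorem 1 bounds the peak gain of the T-learner $\hat S_0-\hat S_1$ in terms of the peak gains of its two components.

The analysis has four limitations.

1. Thresholds, and the choice between the predictive models, are optimized at the population level. We do not count the data needed to select them.
2. The constants are exact for $U=0$. For $U\ne0$ our bounds lose at most a factor $1+|U|$ relative to that case, and we do not determine the best constant for each $U$.
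3. For $U\ne0$, Theorem 4(a) concerns aligned outcomes and not the raw difference of counts.
4. Individual-specific costs are not covered, and the upper bounds do not apply to learners that share observations across feature values.

## 6 Related work

### 6.1 On uplift vs. predictive approaches

The profit measure, the binomial scores and the idea that mutual information matters are due to Verhelst et al. (2023). Fernández-Loría and Provost (2022) study both one-arm rankings and explain their success by a bias–variance trade-off.

The closest recent theory is that of Fernández-Loría, Hou and Loría. They establish the value of baseline predictions under a threshold model, or when the bias of the score increases with the effect. They also separate the effect variance that a score can explain from the part that survives estimation. Athey et al. (2025) and Sharma and Wilder (2024) compare risk-based and effect-based targeting on experimental data.

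Theorems 1 and 2 need no relation between risk and effect. To our knowledge, they are the first lower bounds on predictive gain in terms of oracle gain that hold for every population.

### 6.2 On the value of targeting and the tools used

Our gain is the population average prescriptive effect of Imai and Li (2023). The second inequality in (2) is a form of the bound of Sánchez-Becerra (2023), which limits the value of targeting by half the standard deviation of the uplift. Betlei et al. (2020) express the area under the uplift curve of one score through its ranking errors in the two arms. Casacuberta and Hardt (2026) show that coarse effect estimates can give nearly optimal allocations, measured by total value.

Lemma 2 uses the argument behind Carlson's inequality (Carlson, 1934); see Lutwak et al. (2004) for related moment–entropy inequalities and their extremal densities. Replacing outcomes by coins with prescribed means, as in Lemma 3, is a device used by Schlag (2007). The symmetric least favorable configuration behind Theorem 4(a, b) is classical in binomial selection and treatment choice (Sobel and Huyett, 1957; Stoye, 2009).

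## 7 Conclusion

Whenever the uplift varies across individuals, one of the two predictive models beats random targeting at some rate, by at least twice the square of the oracle gain. Low mutual information strengthens this guarantee by an amount that we have determined. The uplift approach has a substantially better guarantee only when the number of observations behind each score is large compared with $1/I$.

## Appendix A. Proof of Theorem 3

We use two lower bounds on the width, from Jensen's inequality and Cauchy–Schwarz respectively:

$$W_n(\mu)\ge\frac1{\max_k\int b_k\,d\mu}\quad(n<\infty),\qquad W_n(\mu)\ge\Big(\int\sqrt p\Big)^2\quad\text{if }\mu\text{ has density }p. \tag{4}$$

**Part (a).** The upper bounds follow from $1\in\mathcal F_n$, Lemma 2 and (1).

For $K\sim\mathrm{Bin}(n,\frac12)$, we have $b_k(\frac12)=4\operatorname{Cov}(\mathbb I[K\ge k],K)\le\sqrt n$. So the point mass at $1/2$ has width at least $n^{-1/2}$.

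The uniform law on an interval of length $L$ centered at $1/2$ has width at least $L$ and information at most $L^2/3$. For $L=1$, its information is exactly $\log2-\frac12$.

**Part (b).** Put $d(s)=\mathrm{kl}(s,\frac12)$ and $A(\lambda)=\int_0^1(\lambda+d)^{-1}$. Let $\mathcal I(\mu)\le I$. A point mass has $W_\infty=0$, so assume that the mean $m$ lies in $(0,1)$. Choosing $f$ proportional to $1/(\lambda+\mathrm{kl}(s,m))$ gives

$$W_\infty(\mu)\le(\lambda+I)\int_0^1\frac{ds}{\lambda+\mathrm{kl}(s,m)}.$$

We show that this integral is at most $A(\lambda)$. For $c>0$, the sublevel set $\{s:\mathrm{kl}(s,m)\le c\}$ is an interval $[z-\delta,z+\delta]$. By (1) and Taylor's formula,

$$c\ge\frac{\mathrm{kl}(z-\delta,z)+\mathrm{kl}(z+\delta,z)}2=\frac12\int_{-\delta}^{\delta}\frac{(\delta-|v|)\,dv}{(z+v)(1-z-v)}.$$

The right side is convex in $z$ and symmetric about $1/2$, so it is at least $d(\frac12+\delta)$. Hence every sublevel set of $\mathrm{kl}(\cdot,m)$ is no longer than the corresponding sublevel set of $d$. Integrating over levels proves the claim, and with it the upper bound.

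For $I\ge\log2-\frac12$, equality follows from part (a) and $(\lambda+I)A(\lambda)\to1$ as $\lambda\to\infty$. For smaller $I$, consider the symmetric density

$$p_\lambda=\frac{(\lambda+d)^{-2}}{B(\lambda)},\qquad B(\lambda)=\int_0^1(\lambda+d)^{-2}.$$

Its information is $A/B-\lambda$, which is continuous in $\lambda$. As $\lambda\to0$, $p_\lambda$ concentrates at $1/2$ and the information tends to $0$. As $\lambda\to\infty$, $p_\lambda$ becomes uniform and the information tends to $\log2-\frac12$. Choose $\lambda$ so that it equals $I$. By (4), the width is then at least $A^2/B=(\lambda+I)A$, which proves equality.

Finally, $d(s)\sim2(s-\frac12)^2$ near $1/2$, and $d(s)\ge2(s-\frac12)^2$ everywhere. Dominated convergence gives $A(\lambda)\sim\pi/\sqrt{2\lambda}$ as $\lambda\to0$. Given $\eta>0$, there is thus a $\lambda_0$ such that $(\lambda+I)A(\lambda)\ge(1-\eta)\pi\sqrt{2I}$ for all $\lambda\le\lambda_0$ and all $I$. For $\lambda>\lambda_0$, the product is at least $\lambda_0A(\lambda_0)>0$. Together with part (a), this gives the asymptotic formula.

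**Part (c).** On $[\frac{k-1}n,\frac kn]$, the largest of $b_1,\dots,b_n$ is $b_k$, which is unimodal. So $\max_kb_k$ attains its minimum at a point $j/n$. Its value there is $n\cdot n!\,n^{-n}e_je_{n-j}$, where $e_j=j^j/j!$ and $e_0=1$. The ratio $e_{j+1}/e_j$ increases with $j$, so the minimum is at $j=n/2$. Therefore

$$\min_s\max_kb_k(s)=\beta_n. \tag{5}$$

Laws with zero information are point masses, so $W(n,0)=1/\beta_n$. In particular, $\beta_nW(n,I)\ge1$.

Now take any sequence of $n$ and $\mu$ with $n\,\mathcal I(\mu)\to0$. The variances satisfy $n\sigma^2\to0$. We show that $\limsup\beta_nW_n(\mu)\le1$. Passing to a subsequence, assume that the mean $m$ converges and that $n$ is constant or tends to infinity. If $n\to\infty$ and $\lim m(1-m)\le1/(8\pi)$, the first bound of Lemma 2 suffices.

Otherwise, choose $\delta\to0$ with $n\sigma^2/\delta^2\to0$. Let $\mu_1$ be the restriction of $\mu$ to $|s-m|\le\delta/\sqrt n$. The remainder $\mu_2$ has mass $r\to0$ by Chebyshev's inequality. Lemma 2, applied to $\mu_2/r$ when $r>0$, gives an $f_2\in\mathcal F_n$ with

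$$\sqrt n\int\frac{d\mu_2}{f_2}\le2\pi\sqrt{rn\sigma^2+r^2/4}\to0.$$

Let $k$ maximize $b_k(m)$. On the support of $\mu_1$, we have $b_k(s)\ge(1-o(1))\,b_k(m)$. This holds by continuity if $n$ is constant. If $n\to\infty$, it holds by the de Moivre–Laplace local limit theorem, which is uniform for $s$ in compact subsets of $(0,1)$. By (5), the choice $f=(1-\eta)b_k+\eta f_2$ gives $\limsup\beta_nW_n(\mu)\le1/(1-\eta)$. Let $\eta\to0$.

For necessity, suppose that $n\to\infty$ and $nI\ge c^2>0$ along a subsequence. The uniform law $\mu$ on $\{\frac12\pm\frac c{2\sqrt n}\}$ has information at most $I$. The local limit theorem gives

$$\frac1{\beta_n}\max_k\int b_k\,d\mu\ \to\ \max_z\frac{e^{-(z-c)^2/2}+e^{-(z+c)^2/2}}2<1.$$

By (4), $\liminf\beta_nW(n,I)>1$ along that subsequence. ∎

## Appendix B. Extremal populations

### B.1 Sharpness in Theorem 2

Shrinking a law toward its mean $m\in(0,1)$ by a factor $1-\eta$ moves its support into a compact subset of $(0,1)$. By convexity, it multiplies the information by at most $1-\eta$.

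For finite $n$, compactness of $\mathcal F_n$ and Fatou's lemma show that the lower limit of the widths, as $\eta\to0$, is at least the original width. Point masses at $0$ and $1$ have the smallest possible width $1/n$ and can be ignored. We may therefore choose $\mu$ compactly supported in $(0,1)$, with $\mathcal I(\mu)<I$ and with $\omega=W_n(\mu)$ arbitrarily close to $W(n,I)$. Let $f$ attain $W_n(\mu)$. It is bounded away from zero on the support of $\mu$. Differentiating along the segment from $f$ to $b_k$ gives

$$\int\frac{b_k}{f^2}\,d\mu\le\omega\qquad\text{for every }k. \tag{6}$$

For $n=\infty$, shrink the extremal density from Appendix A, which is $p_\lambda$ or the uniform density. This gives a law $\mu$ with $\mathcal I(\mu)<I$ and a positive continuous density $p$ on a compact subinterval of $(0,1)$. The number $\omega=(\int\sqrt p)^2$ is arbitrarily close to $W(\infty,I)$. Put $f=\sqrt{p/\omega}$ on that interval.

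In both cases, $\int d\mu/f=\omega$. Let $x=(s,\xi)$, with $s\sim\mu$ and $\xi$ an independent fair sign. For small $\varepsilon>0$, define

$$S_0(x)=s+\frac{\varepsilon\xi}{f(s)},\qquad S_1(x)=s-\frac{\varepsilon\xi}{f(s)}.$$

This population has $U=0$ and $g=\varepsilon\omega$. Its information tends to $\mathcal I(\mu)<I$ as $\varepsilon\to0$. The rules $q(S_0(x))$ and $1-q(S_1(x))$ have the same gain,

$$\varepsilon\int\frac{q(s+\varepsilon/f(s))-q(s-\varepsilon/f(s))}{f(s)}\,d\mu(s). \tag{7}$$

For finite $n$, the nontrivial deterministic threshold rules have $q'=b_k$ for some $k$. By (6), their gains are at most $2\varepsilon^2\omega+o(\varepsilon^2)$.

For $n=\infty$ and a threshold $\theta$, (7) is at most $\varepsilon\omega\int_Ef\,ds$, where $E$ is the set of points of the support with $|s-\theta|\le\varepsilon/f(s)$. If $E$ is nonempty, then $\int_Ef\le2\varepsilon\sup_Ef/\inf_Ef$. The diameter of $E$ is $O(\varepsilon)$, so uniform continuity makes the last ratio $1+o(1)$, uniformly in $\theta$.

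In both cases, $g_p/g^2\le2/\omega+o(1)$. ∎

### B.2 Optimality in Result 2

Replacing $S_t(x)$ by $1-S_t(x)$ and $q$ by $1-q$, we may assume $\rho\le\frac12$. Put $L=\frac13\min(1,\sqrt{I/\rho})$, $\varepsilon=L/N$ and $s_j=\frac12+j\varepsilon$. Define a population as follows.

- With probability $1-\rho$, the two risks are equal and uniform on $\{s_0,s_1\}$.
- With probability $\rho$, $(S_0(x),S_1(x))=(s_j,s_{j-\xi})$, with $j$ uniform on $\{1,\dots,N-1\}$ and $\xi$ an independent fair sign.

Then $U=0$ and $G^*(\rho)=\rho\varepsilon/2$. For large $N$, the information is at most $4(\rho L^2+\varepsilon^2)\le I$.

Every control rule has zero gain. Consider a rule of rate $\rho$ that treats with probability $q_j$ when $S_1(x)=s_j$. Its rate forces $q_0+q_1\le4\rho$, so its gain is

$$\frac{\rho\varepsilon}{2(N-1)}\sum_{j=1}^{N-1}(q_{j-1}-q_{j+1})\le\frac{2\rho^2\varepsilon}{N-1}=\frac N{N-1}\cdot\frac{8\,G^*(\rho)^2}{L}.$$

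When $nI\ge\rho$, Theorem 3(a) shows that $L$ and $W(n,I/\rho)$ have the same order. ∎

## Appendix C. Proof of Theorem 4

Write $n=2h$. For $0\le u\le1$, let $\tau(u)=\mathbb E\operatorname{sgn}(K-h)$, where $K\sim\mathrm{Bin}(n,\frac{1+u}2)$. Then $\tau(0)=0$, $\tau(1)=1$, and

$$\tau'(u)=\tfrac12(b_h+b_{h+1})\big(\tfrac{1+u}2\big)=\beta_n(1-u^2)^{h-1}.$$

Hence $\beta_nu(1-u^2)^{h-1}\le\tau(u)\le\beta_nu$. Since $1-(u+v)^2\le(1-u^2)(1-v^2)$ for $u,v\ge0$, integrating $\tau'$ from $u$ to $1$ gives $1-\tau(u)\le(1-u^2)^{h-1}$. Together these yield

$$\frac{\beta_nu}{1+\beta_nu}\le\tau(u)\le\min(1,\beta_nu). \tag{8}$$

**Part (a).** Fix $x$ with $u=U(x)\ge0$. The uplift score $D$ is a sum of $h$ independent steps. Each step equals $\pm1$ with probabilities $(r\pm u)/2$ and is zero otherwise, where

$$r=S_0(x)+S_1(x)-2S_0(x)S_1(x)\le\frac{1+u^2}2.$$

If $D'$ is the sum of $h-1$ such steps, then

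$$\frac{\partial}{\partial r}\mathbb E\operatorname{sgn}D=\frac h2\big(P(D'=-1)-P(D'=1)\big)\le0,$$

where the inequality follows by reflecting paths. At $r=(1+u^2)/2$, the variable $D+h$ has law $\mathrm{Bin}(n,\frac{1+u}2)$. Thus $\mathbb E[\operatorname{sgn}D\mid x]\ge\tau(u)$. The case $u<0$ is symmetric.

Now suppose $U=0$. Treat when $D>0$, and with probability $1/2$ when $D=0$. By (8) and Jensen's inequality, the gain is at least

$$\frac12\,\mathbb E\,\frac{\beta_nU(x)^2}{1+\beta_n|U(x)|}\ge\frac{2\beta_ng^2}{1+2\beta_ng}.$$

The statement for general $U$ follows by the alignment of Lemma 3.

**Part (b).** Take $S_0(x)=\frac12+g\xi$ and $S_1(x)=\frac12-g\xi$, with $\xi$ a fair sign. The oracle gain is $g$, and the information is at most $4g^2$ by (1). After flipping the treated outcomes, all $n$ observations are Bernoulli$(\frac12+g\xi)$, whatever the split. The total variation distance between their laws for $\xi=1$ and $\xi=-1$ is $\tau(2g)$. A rule with treatment probabilities $q_\pm$ therefore gains $g(q_+-q_-)\le g\,\tau(2g)$. Apply (8).

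**Part (c).** Let $s$ be uniform on an interval $[a,b]$ of length $\sqrt I$ centered at $1/2$, and let $\xi$ be an independent fair sign. Take $S_0(x)=s+g\xi$ and $S_1(x)=s-g\xi$, which lie in $[0,1]$ under the stated conditions. The oracle gain is $g$, and the information is at most $4(I/12+g^2)\le I$. A one-arm rule with treatment probability $q(S_t(x))$ has gain

$$\pm\frac g{\sqrt I}\left(\int_{b-g}^{b+g}q-\int_{a-g}^{a+g}q\right)\le\frac{2g^2}{\sqrt I}.\qquad∎$$

## References

- Ascarza, E. (2018). Retention futility: Targeting high-risk customers might be ineffective. *Journal of Marketing Research* 55(1).
- Athey, S., Keleher, N. and Spiess, J. (2025). Machine learning who to nudge: Causal vs predictive targeting in a field experiment on student financial aid renewal. *Journal of Econometrics*.
- Betlei, A., Diemert, E. and Amini, M.-R. (2020). Treatment targeting by AUUC maximization with generalization guarantees. arXiv:2012.09897.
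- Carlson, F. (1934). Une inégalité. *Arkiv för Matematik, Astronomi och Fysik* 25B.
- Casacuberta, S. and Hardt, M. (2026). Good allocations from bad estimates. arXiv:2601.05597.
- Fernández-Loría, C., Hou, Y. and Loría, J. When do experiments improve treatment prioritization? arXiv:2206.12532, revised version.
- Fernández-Loría, C. and Provost, F. (2022). Causal classification: Treatment effect estimation vs. outcome prediction. *Journal of Machine Learning Research* 23(59).
- Imai, K. and Li, M. L. (2023). Experimental evaluation of individualized treatment rules. *Journal of the American Statistical Association* 118.
- Lutwak, E., Yang, D. and Zhang, G. (2004). Moment-entropy inequalities. *Annals of Probability* 32.
- Sánchez-Becerra, A. (2023). Robust inference for the treatment effect variance in experiments using machine learning. arXiv:2306.03363.
- Schlag, K. H. (2007). How to attain minimax risk with applications to distribution-free nonparametric estimation and testing. EUI Working Paper ECO 2007/04.
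- Sharma, V. and Wilder, B. (2024). Comparing targeting strategies for maximizing social welfare with limited resources. arXiv:2411.07414.
- Sobel, M. and Huyett, M. J. (1957). Selecting the best one of several binomial populations. *Bell System Technical Journal* 36.
- Stoye, J. (2009). Minimax regret treatment choice with finite samples. *Journal of Econometrics* 151.
- Verhelst, T., Petit, R., Verbeke, W. and Bontempi, G. (2023). Uplift vs. predictive modeling: a theoretical analysis. arXiv:2309.12036.
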